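# Reinforcement Learning with Knapsack Constraints When the Last Cost Is Never Seen

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with knapsack constraints (RLwK), an episode ends once one of $d$ budgets is exceeded. The regret bound of Chen et al. (2021) requires discrete costs that are all observed, including the cost that ends the episode. We ask whether that cost needs to be seen. For one constraint, we obtain regret $\tilde O(H\sqrt{SAK})$ plus a polynomial lower-order term, with arbitrary cost distributions and the last cost hidden. This is the minimax rate of unconstrained tabular RL, and it does not depend on the budget. For several constraints, each censored at its own remaining budget, the leading term is $\tilde O(H\sqrt{(S+d)SAK})$. For $2\le d\le S$, we prove a matching lower bound that holds even without censoring. In contrast, if the last step hides the whole cost vector, two constraints already force exponentially many episodes of linear regret.

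## 1 Introduction

Many sequential tasks stop when a resource runs out. Chen et al. (2021) model them as RL with knapsack constraints: an episodic MDP with $S$ states, $A$ actions and horizon $H$, in which every step consumes random amounts of $d$ resources. When the costs are multiples of $1/m$ and the budgets are at most $B$, their regret over $K$ episodes has leading term
$$O\Big(H\sqrt{dSAK\,\big(\log(SAHK)+d\log(mB)\big)}\Big).\tag{1}$$
In their Appendix H.3, they argue that efficient guarantees are unlikely for continuous costs without further assumptions or relaxed constraints.

Their motivating examples, a robot's energy and a player's health, share a feature that the model omits. A robot whose battery dies during a maneuver does not learn how much energy the maneuver needed. It learns only that it had too little. Costs are therefore *censored*, at a level determined by everything that happened earlier in the episode. To learn about large costs, the agent must first learn how to arrive with a large budget.

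This paper determines the price of that censoring. There are three contributions.

1. We give an algorithm for censored costs with arbitrary distributions and exact constraints. Its regret is independent of $B$ and $m$, and is minimax optimal up to logarithms for $d=1$ (Theorem 1). In particular, continuous costs are statistically tractable.
2. We show that a second constraint costs a factor $\sqrt S$ even when nothing is censored (Theorem 2). Hence the algorithm is also near-optimal for $2\le d\le S$.
3. We show that the agent must be able to read the resources that did *not* run out. Otherwise the regret is exponential for $d=2$ (Theorem 3).

The table lists the resulting rates. It omits logarithms and additive polynomial terms, and the lower bounds hold under the size conditions of Sections 4.5 and 5.

| Feedback | $d=1$ | $2\le d\le S$ |
|---|---|---|
| Full | $H\sqrt{SAK}$ | $HS\sqrt{AK}$ |
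| Censored | $H\sqrt{SAK}$ | $HS\sqrt{AK}$ |
| Termination | $H\sqrt{SAK}$ | at least $H\min\{K,2^{\Omega(\min\{S,H\})}\}$ |

## 2 Preliminaries

An augmented state is a pair $z=(s,b)$ of a state $s\in\mathcal S$ and a remaining budget $b\in[0,B]^d$, or the terminal state $\dagger$. Every episode starts from the same known $z_1$ and lasts at most $H$ steps.

Taking action $a$ at $(s,b)$ uses the pair $x=(s,a)$. It draws a reward in $[0,1]$ with mean $r(x)$, a state $s'\sim P(\cdot|x)$, and costs $c_j\sim F_{x,j}$ for $j\in[d]$. As in Chen et al. (2021), these draws are independent and their laws are unknown. Each $F_{x,j}$ is an arbitrary law on $[0,\infty)$, which we identify with its distribution function.

The agent collects the reward and moves to $z^+=(s',b-c)$ if $c\le b$ coordinatewise, and to $z^+=\dagger$ otherwise. We write $\mathbb Pf(x,b)$ and $\mathbb Vf(x,b)$ for the mean and variance of $f(z^+)$. All per-step quantities vanish at $\dagger$.

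Let $V_h^*$ be the optimal value functions, $\pi^*$ an optimal policy, and $V^\pi$ the expected return of $\pi$. If $\pi_k$ is played in episode $k$, then
$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{gap}(\pi_k),\qquad \mathrm{gap}(\pi)=V_1^*(z_1)-V^\pi .$$
The symbol $\lesssim$ hides absolute constants.

### 2.1 Feedback

**Definition 1.** The reward and $s'$ are revealed after every step. The costs are revealed in one of three ways.

- *Full feedback* reveals $c$.
- *Censored feedback* reveals, for each $j$, the value $c_j$ if $c_j\le b_j$, and otherwise only that $c_j>b_j$.
- *Termination feedback* reveals $c$ if $c\le b$, and otherwise only that the episode has ended.

The last two coincide when $d=1$.

### 2.2 Write-offs

Write $(s,b)\preceq(s,b')$ if $b\le b'$, and let $\dagger$ lie below every state. A function into $[0,H]$ is *monotone* if it respects this order and vanishes at $\dagger$. By backward induction, the optimal value functions of every RLwK instance are monotone.

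Policies may be randomized and history-dependent. We also allow them to *write off* budget, that is, to replace $z^+$ by any state below it. The agent does this by keeping a book budget no larger than the true one. Its costs are then observable up to the book budget. Once the book state is $\dagger$, it acts arbitrarily and ignores what it sees.

All budgets below are book budgets, and $V^\pi$ counts rewards only until the book state is $\dagger$. This can only overstate the regret. By monotonicity, write-offs do not change $V^*$.

## 3 Related Work

**Knapsack constraints and monotone optimization.** The closest work is Chen et al. (2021), who obtain (1) by treating the augmented state as factored. Agarwal et al. (2024) learn monotone stochastic problems, including stochastic knapsack. Their extension to censored feedback needs discrete distributions, and its regret grows with the support size. Hu and Ghuge (2026) obtain $\tilde O(\sqrt{nK})$ regret for strongly monotone problems with $n$ items and continuous distributions. There, each item is probed at most once per episode and is observed without censoring.

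**One-sided feedback.** Gong and Simchi-Levi (2020) study episodic problems in which the action sets the censoring level and the optimal values are concave. Neither property holds here. Dann et al. (2020) bound the regret of RL with feedback graphs by the size of the largest acyclic subgraph. For $d=1$, our feedback graph is a union of $SA$ linear orders. It is acyclic, so their bound counts every budget level.

**Techniques we borrow.** Our exploration program adapts the contextual bandit designs of Dudík et al. (2011) and Agarwal et al. (2014). The logarithmic sum in its analysis is familiar from graph bandits (Alon et al., 2017). Learning a multiplicatively accurate model one layer at a time follows Zhang et al. (2022). Bernstein-type shading of distribution functions follows Guo et al. (2021), and Hu and Ghuge (2026) combine it with a variance-sensitive analysis. Our use of total variance follows Azar et al. (2017).

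## 4 Main Results

This section concerns censored feedback. Our algorithm replaces the usual count-based bonus by a bonus computed from the counts that the policy *is about to produce*.

We use the following parameters, where $C_0$ and then $C_1$ are sufficiently large absolute constants:
$$L=C_0\log\frac{2SAHdK}{\delta},\quad \Gamma=SAdL,\quad \rho=\frac1{16Hd},\quad q=\lceil L/\rho^2\rceil,\quad \Lambda=C_1H^6S^2Ad^3L^4 .$$
Let $D=1$ if $d=1$, and $D=S+d$ otherwise. If the costs are known to be multiples of $1/m$, one may instead take $D=\min\{S+d,\ d\log_2(2+mB)\}$. In every case $d\le D\le S+d$.

### 4.1 Rounded Processes

To anticipate its counts, the agent needs a model that evaluates every policy accurately. We obtain one by rounding costs upward.

**Definition 2.** A *sketch* specifies a set $\mathcal S_x\subseteq\mathcal S$ for each $x$, and finitely many disjoint intervals, called *cells*, for each $(x,j)$. Each cell contains its right endpoint. Every cell and every state in $\mathcal S_x$ carries a positive weight.

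In the *rounded process*, $c_j$ is replaced by the right endpoint $\tilde c_j$ of its cell, or by $\infty$ if it lies in no cell. The process moves to $(s',b-\tilde c)$ if $s'\in\mathcal S_x$ and $\tilde c\le b$, and to $\dagger$ otherwise.

The rounded process is a finite MDP, and the agent can run it exactly by using write-offs. Let $\Omega$ be the polytope of occupancy measures $w_h(x,b)$ of its randomized Markov policies, computed with the weights in place of the true probabilities. Write $\langle w,f\rangle=\sum_{h,x,b}w_h(x,b)f_h(x,b)$.

### 4.2 Self-Consistent Exploration

Playing the most optimistic model can fail badly, even for $d=1$.

**Example 1.** Let $H\ge2\ell+2$ and let the budget be $2^\ell-1$. In state $j=0,\dots,\ell-1$ of a chain, action $a\in\{0,1\}$ costs $a2^j$ and pays $a2^{j-\ell}$. A gate with unknown cost $\theta\in\{0,\dots,2^\ell-1\}$ follows, and then a free absorbing state with reward $1$.

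The optimal policy reaches the gate with exactly $\theta$ left, and its value decreases strictly in $\theta$. A failure with budget $y$ reveals only that $\theta>y$. An agent that plays the best consistent model therefore tries $y=0,1,2,\dots$ in turn. If $\theta=2^\ell-1$, it loses at least $H/4$ in each of the first $2^\ell-1$ episodes.

To prevent such small steps, we make the policy compete with its own data. Suppose $w\in\Omega$ is played for $n$ episodes. Define the planned number of visits with budget at least $y$, and the resulting uncertainty, by
$$g_{x,j}^w(y)=n\sum_h\sum_{b:\,b_j\ge y}w_h(x,b),\qquad u^w(x,b)=\sum_{j=1}^d\frac1{1+g^w_{x,j}(b_j)} .$$
The function $u^w$ is defined for all budgets and is nondecreasing in $b$. Given action gaps $\Delta_h(x,b)\ge0$ and a tolerance $\varepsilon$, let $\beta=\varepsilon n/\Gamma$. We minimize over $\Omega$ the convex function
$$\Phi(w)=\langle w,\Delta\rangle+\max_{w'\in\Omega}\langle w',\beta u^w-\Delta\rangle.\tag{2}$$

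**Lemma 1.** Suppose that $n\le K$, that no weight exceeds its true probability, and that $\Delta$ vanishes for some action at every step and state. Then every minimizer $w$ of (2) satisfies
$$\langle w,\Delta\rangle\le\varepsilon,\qquad \beta\langle w',u^w\rangle\le\varepsilon+\langle w',\Delta\rangle\quad\text{for all }w'\in\Omega .$$

Thus one policy with small regret collects enough data for all policies with small regret. The number of budget levels plays no role.

### 4.3 Algorithm

The algorithm works in rounds. Each round plays one minimizer $w$ of (2), and we write $g=g^w$. Its data are processed as follows.

**Samples.** Let $N_{x,j}(y)$ be the largest $N\in\{q,2q,4q,\dots\}$ with $2N\le g_{x,j}(y)$, or $0$ if there is none. Put $N_x=N_{x,j}(0)$, which does not depend on $j$.

For each $(x,j)$ and each such $N\le N_x$, let $y_N=\max\{y:g_{x,j}(y)\ge2N\}$. The *level-$N$ sample* consists of the first $N$ draws of $c_j$ in the round made at $x$ with $b_j\ge y_N$. The agent knows its empirical measure on $[0,y_N]$.

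The first $N_x$ visits to $x$ give the empirical estimates $\hat r(x)$ and $\hat P(\cdot|x)$. If $N_x=0$, let $\hat r(x)=0$ and let $\hat P(\cdot|x)$ be uniform.

**New sketch.** Scan each interval $\{y\ge 0:N_{x,j}(y)=N\}$ with $N>0$ from left to right. Close a cell at a sample point as soon as it holds at least $q$ points of the level-$N$ sample. The remainder of the interval belongs to no cell.

Let $\mathcal S_x$ contain the states seen at least $q$ times in the first $N_x$ visits to $x$. Each weight is $(1-\rho)^2$ times the corresponding empirical frequency.

**Value estimates.** If $N=N_{x,j}(y)>0$, let $\hat F(y)$ be the level-$N$ empirical mass of $[0,y]$. Let $F^-(y)$ be the least $v\in[0,1]$ with
$$\Big|\sqrt v-\sqrt{\hat F(y)}\Big|\le\sqrt{L/N},\qquad \Big|\sqrt{1-v}-\sqrt{1-\hat F(y)}\Big|\le\sqrt{L/N}.$$
If $N=0$, put $F^-(y)=0$. Let $\underline F_{x,j}$ be the least nondecreasing right-continuous majorant of $F^-$, with its missing mass placed at $\infty$. Let $\hat V,\hat Q$ be the optimal value functions of the RLwK instance $(\hat r,\hat P,\underline F)$.

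> **Algorithm 1.** Start with the empty sketch and $\hat V=\hat Q=0$. For phases $p=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Set $n_p=2^pH$, $\ \varepsilon_p=C_1HL^2\sqrt{DSA/n_p}+\Lambda/n_p$, and $\Delta=\hat V-\hat Q$.
> 2. Run $H$ *short* rounds with $n=2^p$, followed by one *long* round with $n=n_p$. In each round:
>    - minimize (2) for the current sketch, with $\varepsilon=\varepsilon_p$;
>    - play the minimizer's Markov policy in the rounded process for $n$ episodes;
>    - replace the sketch using this round's data.
> 3. Recompute $\hat V,\hat Q$ from the long round.
>
> If some sample is incomplete, play arbitrarily from then on.

### 4.4 Regret

**Theorem 1.** Under censored feedback, for arbitrary cost distributions and budgets, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\lesssim HL^2\sqrt{DSAK}+H^6S^2Ad^3L^5 .$$

For $d=1$ the leading term is $\tilde O(H\sqrt{SAK})$. For costs that are multiples of $1/m$, it is $\tilde O(H\sqrt{dSAK\log(2+mB)})$. Up to powers of $L$, this improves (1) by a factor $\sqrt d$, although the feedback is weaker. Unlike Chen et al. (2021), we assume that the initial state does not change between episodes.

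### 4.5 Lower Bound

Zero costs give an ordinary tabular MDP. Its minimax regret is $\Omega(H\sqrt{SAK})$ when $S\ge 6$, $A\ge2$, $H$ is at least a constant multiple of $1+\log_AS$, and $K$ is large (Jaksch et al., 2010; Domingues et al., 2021). So Theorem 1 is near-optimal for $d=1$. The next result shows that its extra factor for $d\ge2$ is not caused by censoring.

**Theorem 2.** Let $d\ge2$, $S\ge9$ and $\ell=\lfloor(S-2)/7\rfloor$. Suppose $2\le A\le1+2^\ell/\ell$, $H\ge2S$ and $K\ge S^2A$. Under full feedback, every algorithm has
$$\mathbb E\,\mathrm{Reg}(K)\ge\tfrac1{64}H\ell\sqrt{AK}=\Omega\big(HS\sqrt{AK}\big)$$
on some instance whose costs are known, deterministic integers.

In this range, for $2\le d\le S$ and polynomially large $K$, full and censored feedback have the same minimax regret up to logarithms.

## 5 RLwK with Termination Feedback

Censored feedback still shows the consumption of resources that did not run out. With two constraints, this information cannot be dropped.

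**Theorem 3.** Let $d\ge2$, $A\ge2$, $\ell\ge1$, $S\ge\ell+2$ and $H\ge2\ell+2$. Under termination feedback, every algorithm has
$$\mathbb E\,\mathrm{Reg}(K)\ge\tfrac H4\min\{K,2^{\ell-1}\}$$
on some deterministic instance.

Two budgets can be incomparable, so a failure at one need not say anything about the other. Under censored feedback, Theorem 1 applies to the same instances and gives a bound polynomial in $\ell$.

## 6 Conclusion

An RLwK agent needs neither discrete costs nor the amount by which it overspent. It does need to observe its resources separately. The optimal dependence on $d$ for $d>S$ remains open, as do correlated costs and adversarial initial states. We have not optimized the lower-order term. We also make no claim of computational efficiency, since the rounded process can have exponentially many states in $H$.

## A Notations

If $K<H$, Theorem 1 is trivial, so assume $K\ge H$. Phase $p$ has $2n_p$ episodes, so every phase that starts has $n_p\le K$. All sample sizes are therefore at most $KH$. Also $\varepsilon_p\le\varepsilon_{p-1}\le2\varepsilon_p$.

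| Symbol | Meaning |
|---|---|
| $\mathbb E^\pi,\ \Pr^\pi$ | expectation and probability over a fresh episode of $\pi$ |
| $z_h^+,\ z_{h+1}$ | state after step $h$, before and after the write-off |
| $u_t$ | the function $u^w$ of round $t$ |
| sketch $t$ | the sketch used in round $t$ |
| $e_h(x,b)$ | Bellman error $\hat Q_h(x,b)-r(x)-\mathbb P\hat V_{h+1}(x,b)$ |
| $\mathcal E(\pi)$ | $\mathbb E^\pi\sum_h\lvert e_h(x_h,b_h)\rvert$ |

For a round with uncertainty function $u$, call $(x,b)$ *covered* if $u(x,b)\le1/(3q)$. Then $g_{x,j}(b_j)\ge2q$ for every $j$, so $N_{x,j}(b_j)\ge q$ and $5N_{x,j}(b_j)\ge1+g_{x,j}(b_j)$. Since $N_x\ge N_{x,j}(b_j)$, a covered pair satisfies
$$\sum_j\frac1{N_{x,j}(b_j)}\le5u(x,b),\qquad \frac1{N_x}\le\frac{5u(x,b)}d.\tag{3}$$

## B High Probability Events

For a step taken at $(x,b)$, define $f^*_{h,x,b}(s')=\mathbb E[V^*_{h+1}(z^+)\mid s']$.

**Lemma B.1.** With probability at least $1-\delta$, the following holds in every completed round.

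(a) All samples are complete.

(b) Each cost sample of size $N$, with law $\mu$ and empirical law $\hat\mu$, satisfies
$$\big|\sqrt{\hat\mu(I)}-\sqrt{\mu(I)}\big|\le\sqrt{L/N}\tag{4}$$
for every interval $I$. Each next-state sample satisfies (4) for every singleton $I$.

(c) If $N_x>0$, then $|\hat r(x)-r(x)|\le\sqrt{L/N_x}$, and for all $h$ and $b$,
$$\big|(\hat P-P)f^*_{h,x,b}\big|\lesssim\sqrt{\mathbb VV^*_{h+1}(x,b)\,DL/N_x}+HDL/N_x .\tag{5}$$

Moreover, on this event, if a Markov policy of any sketch has weighted occupancy $w$, then its true occupancy in the rounded process satisfies
$$w\le w^{\rm true}\le2w.\tag{6}$$

*Proof.* We first derive (6) from (4). A cell or retained state has $\hat\mu(I)\ge q/N$, so
$$(1-\rho)^2\hat\mu(I)\le\mu(I)\le(1+\rho)^2\hat\mu(I).$$
Its probability is therefore between $1$ and $e^{5\rho}$ times its weight. A path involves at most $H(d+1)$ such factors, and $e^{5\rho H(d+1)}\le e^{5/8}<2$.

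Now condition on the history before a round, and suppose nothing has failed so far. The thresholds and sample sizes of the round are then fixed.

For (a), the number of draws eligible for a sample of size $N$ is a sum over episodes of independent variables in $[0,H]$. By (6), its mean is at least $2N$. By the Chernoff bound, it is below $N$ with probability at most $e^{-N/(4H)}\le e^{-L}$.

Eligibility is decided before each draw. Each sample, padded with fresh draws if incomplete, is therefore i.i.d.

For (b), we use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathsf S$, each of $\sup(\mu-\hat\mu)/\sqrt\mu$ and $\sup(\hat\mu-\mu)/\sqrt{\hat\mu}$ exceeds $t$ with probability at most $4\mathsf S(2N)e^{-Nt^2/4}$. Intervals and singletons have $\mathsf S(2N)\le(2N+1)^2$. So (4) fails with probability at most $8(2N+1)^2e^{-L/4}$.

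For (c), the reward bound is Hoeffding's inequality. For fixed $h$ and $x$, the family $\{f^*_{h,x,b}\}_b\subseteq[0,H]^S$ has a sup-norm $1/K$-net of size at most $(2SHK)^D$, for each of our choices of $D$:

- In general, a grid gives at most $(HK+1)^S$ points.
- For $d=1$, the family is coordinatewise nondecreasing in $b$. The distance between two members is at most the difference of their coordinate sums, so $SHK+1$ points suffice.
- For costs that are multiples of $1/m$, the vector depends only on $\lfloor mb\rfloor$, so there are at most $(1+mB)^d$ vectors.

Apply Bernstein's inequality to each net point with failure probability $2e^{-DL}$. Passing to a net point changes means and standard deviations by at most $1/K\le H/N_x$. Since $\mathrm{Var}_Pf^*_{h,x,b}\le\mathbb VV^*_{h+1}(x,b)$, this gives (5).

There are at most $K$ rounds, each with polynomially many events in $SAHdK$. A union bound finishes the proof when $C_0$ is large. ∎

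## C Proof of Theorem 1

We work on the event of Lemma B.1. Given this event, the argument is deterministic, so it applies to policies that depend on the data or on the true model.

### C.1 Proof of Lemma 1

Fix $w\in\Omega$ and $(x,j)$. List the reachable values of $b_j$ in decreasing order, and let $g_1\le g_2\le\cdots\le nH$ be the corresponding values of $g^w_{x,j}$. With $g_0=0$, the contribution of $(x,j)$ to $n\langle w,u^w\rangle$ is
$$\sum_i\frac{g_i-g_{i-1}}{1+g_i}\le\log(1+nH)\le L .$$
Hence $\beta\langle w,u^w\rangle\le\varepsilon$ for every $w\in\Omega$.

The map $w\mapsto\mathrm{Proj}_\Omega(w+\beta u^w-\Delta)$ is continuous, so by Brouwer's theorem it has a fixed point $w^\circ$. By the optimality condition for Euclidean projection, $w^\circ$ maximizes $\langle\cdot,\beta u^{w^\circ}-\Delta\rangle$ over $\Omega$. Therefore
$$\min\Phi\le\Phi(w^\circ)=\beta\langle w^\circ,u^{w^\circ}\rangle\le\varepsilon .$$
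Both terms of $\Phi$ are nonnegative, because some $w'$ has $\langle w',\Delta\rangle=0$. At a minimizer, each is thus at most $\varepsilon$. ∎

### C.2 Escaping from a Sketch

Fix a sketch. Let $\tilde F_{x,j}(y)$ be the true mass of the cells whose right endpoint is at most $y$. This is the distribution function of the rounded cost. Put
$$\psi_{x,j}(y)=\sup_{0\le y'\le y}\,(F_{x,j}-\tilde F_{x,j})(y').$$
In the analysis, generate costs as $c_j=F_{x,j}^{-1}(\omega_j)$ with independent uniform $\omega_j$. Here $F^{-1}(\omega)=\inf\{y\ge0:F(y)\ge\omega\}$ and $\inf\emptyset=\infty$.

A step at $(x,b)$ *escapes* the sketch if $s'\notin\mathcal S_x$, or if $\omega_j\le\psi_{x,j}(b_j)$ for some $j$. Let $\eta_t(x,b)$ be the probability of escaping sketch $t$. Let $\tau_t$ be the first step of the episode that escapes sketch $t$, with $\tau_t=H+1$ if there is none. All the $\tau_t$ are defined on the same episode, and sums over $h$ always stop at $H$.

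**Lemma C.1.** We have $\eta_{t+1}\le\kappa u_t$, where $\kappa=60Sq$.

*Proof.* This is trivial for a pair that is not covered. By (4), an interval or singleton with fewer than $q$ sample points has mass at most $4q/N$.

Let $(x,b)$ be covered and let $y\le b_j$. Within each level set $\{N_{x,j}=N\}$, consider the part of $[0,y]$ outside the cells that end at or before $y$. It is an interval with fewer than $q$ level-$N$ points. Summing over the dyadic levels $N\ge N_{x,j}(b_j)$ gives $\psi_{x,j}(b_j)\le8q/N_{x,j}(b_j)$.

Also $\Pr(s'\notin\mathcal S_x)\le4Sq/N_x$. The claim follows from (3). ∎

**Lemma C.2.** Let $\tilde{\mathbb P}$ be the true kernel of the rounded process of sketch $t$.

(a) For monotone $f$, we have $(\mathbb P-\tilde{\mathbb P})f\le H\eta_t$.

(b) For every policy $\pi$, the rounded process has a Markov policy $\tilde\pi$ with
$$\mathrm{gap}(\tilde\pi)\le\mathrm{gap}(\pi)+H\Pr\nolimits^\pi(\tau_t\le H),\qquad \mathbb E^\pi\sum_{h\le\tau_t}u_t(x_h,b_h)\le\mathbb E^{\tilde\pi}\sum_hu_t(x_h,b_h).$$

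*Proof.* For a step at $(x,b)$, define *shadow costs*
$$c'_j=\tilde F_{x,j}^{-1}\big((\omega_j-\psi_{x,j}(b_j))\bmod1\big).$$
Given the past, they are independent of each other and of $s'$, and they have the laws of the rounded costs. If the step does not escape and $c\le b$, then
$$\tilde F_{x,j}(c_j)\ge F_{x,j}(c_j)-\psi_{x,j}(b_j)\ge\omega_j-\psi_{x,j}(b_j)>0,$$
so $c'\le c$. Thus, unless the step escapes, a rounded step that uses $(s',c')$ from any budget at least $b$ ends weakly above $z^+$. This proves (a).

For (b), run a rounded process alongside $\pi$. While $h\le\tau_t$ and $z_h\ne\dagger$, it copies the action of $\pi$ and uses $(s',c')$. Afterwards it continues arbitrarily with fresh randomness. By induction, its state is weakly above $z_h$ whenever $h\le\tau_t$. Both inequalities follow for this process, since mean rewards depend only on $x$ and $u_t$ is nondecreasing in $b$.

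Finally, let $\tilde\pi_h(\cdot|z)$ be the conditional law of this process's action at step $h$, given that its state is $z$. By induction on $h$, this Markov policy has the same state-action marginals. ∎

**Lemma C.3.** For $t>H$ and every policy $\pi$,
$$\Pr\nolimits^\pi(\tau_t\le H)\le\kappa\sum_{i=t-H}^{t-1}\mathbb E^\pi\sum_{h\le\tau_i}u_i(x_h,b_h).$$

*Proof.* The event $\{h\le\tau_i\}$ is decided before step $h$. By Lemma C.1,
$$\Pr\nolimits^\pi\big(\tau_{i+1}\le\min\{\tau_i,H\}\big)\le\kappa\,\mathbb E^\pi\sum_{h\le\tau_i}u_i(x_h,b_h).$$
If none of these $H$ events occurs, then $\tau_{i+1}\ge\min\{\tau_i,H\}+1$ for each $i$. Since $\tau_{t-H}\ge1$, this gives $\tau_t=H+1$. ∎

### C.3 Estimation Error Decomposition

In this subsection, $\hat V$ is computed from a round with uncertainty function $u$.

**Lemma C.4.** Let $N=N_{x,j}(b_j)>0$, and abbreviate $F=F_{x,j}$ and $\underline F=\underline F_{x,j}$. Let $\varphi:[0,\infty]\to[0,H]$ be nonincreasing and zero on $(b_j,\infty]$, with standard deviation $\sigma$ under $F$. Then
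$$0\le\int\varphi\,d(F-\underline F)\le\min\Big\{8H\sqrt{L/N},\ \ 4\sigma\sqrt{L^3/N}+8HL^2/N\Big\}.$$

*Proof.* By (4), $F(y)$ is feasible in the definition of $F^-(y)$. Hence $F^-\le\underline F\le F$.

For $y\le b_j$ we have $N_{x,j}(y)\ge N$. So both $\sqrt F-\sqrt{F^-}$ and $\sqrt{1-F^-}-\sqrt{1-F}$ are at most $2\sqrt{L/N}$ at $y$. It follows that
$$0\le F-\underline F\le4\sqrt{\min\{F,1-F\}\,L/N}+4L/N\quad\text{on }[0,b_j].$$
The same inequality holds for left limits.

Each nonempty set $\{\varphi>t\}$ with $t\ge0$ is $[0,y]$ or $[0,y)$ for some $y\le b_j$. Let $a_t$ be its $F$-mass. Integrating over $t$ gives
$$0\le\int\varphi\,d(F-\underline F)\le4\sqrt{L/N}\int_0^H\sqrt{\min\{a_t,1-a_t\}}\,dt+4HL/N .$$
The first bound follows from $N\ge L$.

For the second, Chebyshev's inequality gives $\min\{a_t,1-a_t\}\le\sigma^2/(t-\int\varphi\,dF)^2$. With $\sigma'=\sigma+H/\sqrt N$, the integral over $t$ is at most
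$$2\int_0^H\min\{1,\sigma'/t\}\,dt\le\sigma'(2+\log N)\le\sigma'L.\qquad∎$$

**Lemma C.5.** For $\lambda>0$, let $\gamma=C_2\big(DL^3/(d\lambda)+H^2(S+d)L^2+qH\big)$, where $C_2$ is a large absolute constant. At every $(h,x,b)$,
$$|e_h|\le\lambda\big(1+\mathbb V\hat V_{h+1}+\mathbb VV^*_{h+1}\big)+\frac{\mathbb P|\hat V_{h+1}-V^*_{h+1}|}{16H}+\min\{H,\gamma u\}.$$

*Proof.* We always have $|e_h|\le H$, and $\gamma u\ge H$ at pairs that are not covered. It therefore suffices to treat a covered pair, with $\gamma u$ as the last term.

Put $N_j=N_{x,j}(b_j)$ and $f(s',c)=\hat V_{h+1}(z^+)$. This function is nonincreasing in each $c_j$ and vanishes when $c_j>b_j$. By the first bound of Lemma C.4, replacing any subset of the laws $F_{x,j}$ by $\underline F_{x,j}$ changes a partial integral of $f$ by at most
$$\zeta=8H\sum_j\sqrt{L/N_j}\lesssim H\sqrt{dLu}.$$
We bound the three sources of error in turn, using (3) throughout.

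*Reward.* This error is at most $\sqrt{5Lu}$.

*Costs.* Keep $s'\sim P$ and replace the cost laws one at a time. The $j$-th replacement acts on a nonincreasing function $\varphi_j(c_j)$ that is uniformly within $\zeta$ of $\mathbb E[f\mid c_j]$. Its standard deviation is thus at most $\sigma_j+\zeta$, where $\sigma_j^2=\mathrm{Var}\,\mathbb E[f\mid c_j]$.

By independence, the centered functions $\mathbb E[f\mid c_j]-\mathbb Ef$ are projections of $f$ onto orthogonal subspaces. Hence $\sum_j\sigma_j^2\le\mathbb V\hat V_{h+1}$. By Lemma C.4 and Cauchy–Schwarz, the total change is
$$\lesssim\sum_j\Big[(\sigma_j+\zeta)\sqrt{L^3/N_j}+HL^2/N_j\Big]\lesssim\sqrt{\mathbb V\hat V_{h+1}\,L^3u}+HdL^2u .$$

*Next state.* Let $f^\circ(s')$ and $\underline f(s')$ be the integrals of $f$ over $c$ under $F$ and $\underline F$, and let $f^*=f^*_{h,x,b}$. The remaining error is $(\hat P-P)\underline f$. We split
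$$\underline f=f^*+(f^\circ-f^*)+(\underline f-f^\circ).$$
By (4),
$$|\hat P(s')-P(s')|\le2\sqrt{P(s')L/N_x}+\frac L{N_x}\le\frac{P(s')}{16H}+\frac{17HL}{N_x}.\tag{7}$$
The three parts contribute as follows.

- By (5), the first contributes $\lesssim\sqrt{\mathbb VV^*_{h+1}\,DLu/d}+HDLu/d$.
- By the second bound in (7), the second contributes at most $\mathbb P|\hat V_{h+1}-V^*_{h+1}|/(16H)+85H^2SLu$.
- By the first bound in (7) and $|\underline f-f^\circ|\le\min\{\zeta,H\}$, the third contributes at most $2\zeta\sqrt{SL/N_x}+HSL/N_x\lesssim HSLu$.

Add all contributions, use $d\le D\le S+d$, and apply $\sqrt{vv'}\le\lambda v+v'/\lambda$. ∎

### C.4 Total Variance

Let $f_1,\dots,f_H$ be monotone and $f_{H+1}=0$. Define the write-off loss $\xi_h=f_{h+1}(z_h^+)-f_{h+1}(z_{h+1})\ge0$. Telescoping gives
$$f_1(z_1)=\mathbb E^\pi\sum_h\big[f_h(z_h)-\mathbb Pf_{h+1}(x_h,b_h)+\xi_h\big].\tag{8}$$
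For $f=\hat V$, this reads
$$\hat V_1(z_1)-V^\pi=\mathbb E^\pi\sum_h(\Delta_h+e_h+\xi_h).\tag{9}$$
The same identity holds from any starting step and state.

**Lemma C.6.** For every policy $\pi$,
$$\mathbb E^\pi\sum_h\mathbb VV^*_{h+1}\le2H^2,\qquad \mathbb E^\pi\sum_h\mathbb V\hat V_{h+1}\le2H^2+2H\mathcal E(\pi).$$

*Proof.* We have $f_{h+1}(z_h^+)^2\le f_{h+1}(z_{h+1})^2+2H\xi_h$. Shifting the index and then using (8),
$$\begin{aligned}\mathbb E^\pi\sum_h\mathbb Vf_{h+1}&\le\mathbb E^\pi\sum_h\big[f_h(z_h)^2-(\mathbb Pf_{h+1})^2+2H\xi_h\big]\\&\le2H\,\mathbb E^\pi\sum_h\big[(f_h-\mathbb Pf_{h+1})_++\xi_h\big]\\&=2Hf_1(z_1)+2H\,\mathbb E^\pi\sum_h(\mathbb Pf_{h+1}-f_h)_+ .\end{aligned}$$
The last summand is $0$ for $f=V^*$, and at most $|e_h|$ for $f=\hat V$. ∎

### C.5 Bounding the Regret

**Lemma C.7.** Let round $t$ have length $n$ and belong to phase $p$, and put $\varepsilon=\varepsilon_p$. With the value estimates used in phase $p$, every policy $\pi$ satisfies
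$$\mathcal E(\pi)\le\varepsilon+\tfrac14\mathrm{gap}(\pi),\tag{I}$$
$$\Pr\nolimits^\pi(\tau_t\le H)\le\frac{\varepsilon+\mathrm{gap}(\pi)}{100H^2},\tag{II}$$
$$\mathbb E^\pi\sum_{h\le\tau_t}u_t(x_h,b_h)\le\frac{7\Gamma}{n}\Big(1+\frac{\mathrm{gap}(\pi)}\varepsilon\Big).\tag{III}$$

*Proof.* We use induction on $t$. In phase $0$, (I) and (II) are trivial, because $\mathcal E(\pi)\le H$ and $\varepsilon_0\ge100H^2$. Let $\hat\pi$ be greedy for $\hat Q$, without write-offs.

*Step 1: (I) and (II) imply (III).* Apply (9) and (I) to $\pi^*$ and to $\hat\pi$. This gives $|\hat V_1(z_1)-V_1^*(z_1)|\le\varepsilon$. Applying them again to an arbitrary $\pi$ gives
$$\tfrac34\mathrm{gap}(\pi)-2\varepsilon\le\mathbb E^\pi\sum_h(\Delta_h+\xi_h)\le2\varepsilon+\tfrac54\mathrm{gap}(\pi).\tag{10}$$
Take $\tilde\pi$ from Lemma C.2, with weighted occupancy $w'$. By (6), Lemma 1 and (10),
$$\mathbb E^\pi\sum_{h\le\tau_t}u_t\le2\langle w',u_t\rangle\le\frac{2\Gamma}{\varepsilon n}\Big(3\varepsilon+\tfrac54\mathrm{gap}(\tilde\pi)\Big).$$
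By (II), $\mathrm{gap}(\tilde\pi)\le1.01\,\mathrm{gap}(\pi)+0.01\varepsilon$. This proves (III).

*Step 2: (II) holds for $p\ge1$.* The preceding $H$ rounds lie in phases $p-1$ and $p$. For each of them, the tolerance is at most $2\varepsilon$, and the product of tolerance and length is at least $\Lambda/H$. Lemma C.3 and (III) for those rounds give
$$\Pr\nolimits^\pi(\tau_t\le H)\le\frac{14H^2\kappa\Gamma}{\Lambda}\big(\varepsilon+\mathrm{gap}(\pi)\big).$$
Since $\kappa\Gamma\lesssim H^2S^2Ad^3L^2$, this implies (II) when $C_1$ is large.

*Step 3: (I) holds for $p\ge1$.* The estimates come from the long round of phase $p-1$. Let $u$ be its uncertainty function, and use Lemma C.5 with $\lambda=\min\{\varepsilon,H\}/(40H^2)$. Since $1/\lambda\le40H^2/\varepsilon+40H$,
$$\frac{7\gamma\Gamma}{\varepsilon n_{p-1}}\lesssim\frac{H^2DSAL^4}{\varepsilon^2n_p}+\frac{H^3S^2Ad^3L^4}{\varepsilon n_p}\le\frac1{C_1^2}+\frac1{C_1}.$$
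The hidden constant does not involve $C_1$, so the left side is at most $1/10$ when $C_1$ is large.

Split an episode at its first escape from the sketch used in that long round. By (III) and (II) for that round,
$$\mathbb E^\pi\sum_h\min\{H,\gamma u\}\le\Big(\frac1{10}+\frac1{50}\Big)\big(\varepsilon+\mathrm{gap}(\pi)\big)\le\frac{\varepsilon+\mathrm{gap}(\pi)}8.\tag{11}$$

Let $X=\sup_\pi[\mathcal E(\pi)-\mathrm{gap}(\pi)/4]$, which lies in $[0,H^2]$. We must show that $X\le\varepsilon$.

Fix $\pi$ and $h$. Let $\pi'$ follow $\pi$ up to $z=z_h^+$. It then continues with $\pi^*$ if $V^*_{h+1}(z)\ge\hat V_{h+1}(z)$, and with $\hat\pi$ otherwise. Let $G(z)\ge0$ be $V^*_{h+1}(z)$ minus the value of this continuation. In both cases, (9) started from $z$ gives
$$|\hat V_{h+1}-V^*_{h+1}|(z)+G(z)\le\mathbb E^{\pi'}\Big[\sum_{i>h}|e_i|\ \Big|\ z_h^+=z\Big].$$
The continuation of $\pi$ from $z$ is worth at most $V^*_{h+1}(z)$, so $\mathrm{gap}(\pi')\le\mathrm{gap}(\pi)+\mathbb E^\pi G(z_h^+)$. Take expectations and use $\mathcal E(\pi')\le X+\mathrm{gap}(\pi')/4$ to get
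$$\mathbb E^\pi|\hat V_{h+1}-V^*_{h+1}|(z_h^+)\le X+\tfrac14\mathrm{gap}(\pi).\tag{12}$$

Now sum Lemma C.5 over $h$, and insert Lemma C.6, (11) and (12):
$$\mathcal E(\pi)\le\lambda\big(5H^2+2H\mathcal E(\pi)\big)+\frac{X+\mathrm{gap}(\pi)/4}{16}+\frac{\varepsilon+\mathrm{gap}(\pi)}8 .$$
We have $5\lambda H^2\le\varepsilon/8$ and $2\lambda H\le1/20$. Rearranging gives $\mathcal E(\pi)\le\varepsilon/3+X/8+\mathrm{gap}(\pi)/4$. Taking the supremum yields $X\le\varepsilon/3+X/8$, so $X\le\varepsilon$. ∎

*Proof of Theorem 1.* Let $\pi$ be the policy played in round $t$ of phase $p$. By (6) and Lemma 1, $\mathbb E^\pi\sum_h\Delta_h\le2\varepsilon_p$.

The write-offs of $\pi$ are those of the rounded process. An episode contains at most $H$ escapes, so Lemma C.2(a) and (II) give
$$\mathbb E^\pi\sum_h\xi_h\le H\,\mathbb E^\pi\sum_h\eta_t(x_h,b_h)\le H^2\Pr\nolimits^\pi(\tau_t\le H)\le\frac{\varepsilon_p+\mathrm{gap}(\pi)}{100}.$$
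The left inequality of (10) now yields $\mathrm{gap}(\pi)\le6\varepsilon_p$. The lengths $n_p$ double and are at most $K$, so
$$\mathrm{Reg}(K)\le12\sum_pn_p\varepsilon_p\lesssim HL^2\sqrt{DSAK}+\Lambda L.\qquad∎$$

## D Proof of Theorem 2

We use two resources, and all others have zero cost. Let $\nu=\lfloor\log_2(\ell(A-1))\rfloor\le\ell$ and $M=2^\nu\ge\ell A/4$. Put $R=3^\ell M$ and $t^*=\sum_{j<\ell}3^j$.

A step *charges* the integer $t$, where $|t|\le R$, if its cost is $(R+t,R-t)$. Uncharged steps cost zero. Every path to the goal below has exactly $n=\nu+2\ell+2$ charged steps. The budget is $(nR+t^*,nR-t^*)$. Thus the goal is reached within budget exactly when the charges sum to $t^*$.

An instance is indexed by $\theta\in\{\pm1\}^{M\times\ell}$ and uses the bias $\alpha=\frac18\sqrt{M\ell/K}\le\frac14$. It has five stages.

1. After the initial state come $\nu$ layers of two states, each entered uniformly at random. They spell a uniform index $I\in\{0,\dots,M-1\}$ in binary, and together charge $3^\ell I$.
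2. In state $j=0,\dots,\ell-1$ of a chain, the agent picks $v_j\in\{0,1\}$ and is charged $v_j3^j$.
3. In another chain of $\ell$ states, the first action is uncharged. It moves forward, or stays put in the last state. Among the other pairs are $M$ *arms*. Arm $i\in\{0,\dots,M-1\}$ charges $-3^\ell i$ and leads to a state $(J,\sigma)$. Here $J$ is uniform on $\{0,\dots,\ell-1\}$, and $\sigma=\pm1$ with $\Pr(\sigma=1\mid J)=\frac12+\alpha\theta_{i,J}$.
4. State $(J,\sigma)$ charges $\sigma3^J$.
5. A copy of stage 2, with choices $v'_j$, leads to the goal. The goal is absorbing and free, and it pays $1$ per step.

All other rewards are zero, and surplus actions copy the first action. The construction uses at most $7\ell+2\le S$ states. The total charge minus $t^*$ equals
$$3^\ell(I-i)+\sum_{j<\ell}\big(v_j+v'_j-1+\sigma\mathbf 1\{j=J\}\big)3^j .$$
The coefficients in the sum lie in $[-2,2]$. Reducing modulo successive powers of $3$ shows that the expression vanishes exactly when all of them vanish and $i=I$. So the agent can succeed exactly when $i=I$ and $\sigma=1-2v_J$.

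Given $I$ and $v$, the best success probability is therefore
$$\frac12+\frac\alpha\ell\sum_j\theta_{I,j}(1-2v_j).$$
A success without delay pays an amount that depends only on $I$ and is at least $H-4\ell-2\ge H/2$. Hence the expected regret of an episode is at least
$$H\alpha\cdot\frac1{M\ell}\sum_{i,j}\Pr\big(1-2v_j\ne\theta_{i,j}\mid I=i\big).\tag{13}$$

We now use Assouad's method. Draw $\theta$ uniformly, and let $T_i$ count the pulls of arm $i$ before the episode, so that $\sum_iT_i\le K$. By the chain rule, flipping $\theta_{i,j}$ changes the law of the preceding episodes by a KL divergence of at most $16\alpha^2\,\mathbb E_\theta T_i/\ell$. The average of this over $(\theta,i,j)$ is at most $16\alpha^2K/(M\ell)=1/4$.

By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/2$. The current episode reveals nothing about $\theta$ before $v$ is chosen, so the average error probability in (13) is at least $1/4$. For some $\theta$, therefore,
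$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{H\alpha K}4=\frac H{32}\sqrt{M\ell K}\ge\frac{H\ell}{64}\sqrt{AK}.\qquad∎$$

## E Proof of Theorem 3

Use two resources, each with budget $2^\ell-1$. In state $j=0,\dots,\ell-1$ of a chain, action $a_j\in\{0,1\}$ costs $(a_j2^j,(1-a_j)2^j)$. Surplus actions copy action $0$. With $v=\sum_ja_j2^j$, the agent leaves the chain with budget $(2^\ell-1-v,\,v)$.

Next comes a gate, where every action costs $(2^\ell-1-\theta,\,\theta)$. It leads to a free absorbing state with reward $1$. All other rewards are zero. The agent survives the gate exactly when $v=\theta$, and it then earns $H-\ell-1\ge H/2$.

Draw $\theta$ uniformly from $\{0,\dots,2^\ell-1\}$ and fix the algorithm's random seed. Under termination feedback, a failure reveals nothing beyond $v\ne\theta$. Until its first success, the algorithm therefore follows a sequence of guesses that does not depend on $\theta$.

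It follows that episode $k$ succeeds with probability at most $k/2^\ell$. Each of the first $\min\{K,2^{\ell-1}\}$ episodes thus has expected regret at least $H/4$. Some value of $\theta$ attains the average. ∎
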